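\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\setlist[enumerate]{label=\textnormal{(\arabic*)}}
\def\NN{\mathcal{NN}} \def\cF{\mathcal{F}_{\rm deep}} \def\cE{\mathcal{E}}
\def\cM{\mathcal{M}} \def\cR{\mathcal{R}} \def\bR{\mathbb{R}} \def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}} \def\bE{\mathbb{E}} \def\Bs{{\boldsymbol{s}}}
\def\Bl{{\boldsymbol{\ell}}} \def\Bi{{\boldsymbol{i}}} \def\Bh{{\boldsymbol{h}}}
\def\Bc{{\boldsymbol{c}}} \def\Bn{{\boldsymbol{n}}} \def\ud{\underline{d}}
\def\us{\underline{s}} \DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal approximation and learning of deep compositions of Besov functions by ReLU neural networks}
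\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well ReLU networks of width $W$ and depth $L$ approximate and learn compositions of anisotropic and mixed smooth Besov functions. For components of finite integrability, the known upper and lower bounds have different exponents $s^*$ and $s^{**}$. We show that one geometric quantity, built from the distributions of the hidden features, governs both problems for every architecture of the model and every input distribution. In particular, least squares over fully-connected networks of a suitable size is always minimax optimal up to logarithmic factors. If the dimensions $d_m$ of the layers do not increase, the optimal rates are $(WL)^{-2s^*}$ and $n^{-2s^*/(2s^*+1)}$, which settles a problem left open by Yang and Fan. When these layers are isotropic, we also find the exact exponent for data of Minkowski dimension $D$. Besov layers can raise the dimension of the data, and the $m$-th layer enters the rate through the dimension $D_m$ given by $1/D_m-1/d_m=\gamma_1\cdots\gamma_{m-1}(1/D-1/d_m)_+$, where $\gamma_k$ is the H\"older exponent of the $k$-th layer.
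\end{abstract}

\section{Introduction}

Three kinds of structure are commonly used to explain why deep networks work in high dimensions. The target may be a composition of simpler functions \cite{SH,KL}. Its smoothness may vary with location and direction, as in Besov spaces \cite{SN,Siegel,Yang}. The data may also lie on a set of low dimension \cite{NI}. Each structure is well understood on its own, and Nagler and Langer \cite{NL} recently combined the first and the third for H\"older functions.

Less is known when the components of a composition $f_M\circ\cdots\circ f_1$ are Besov functions. This deep composition model was introduced by Suzuki and Nitanda \cite{SN}. Yang and Fan \cite{YF} proved that fully-connected networks approximate it at the rate $(WL)^{-2s^*}$ and learn it from $n$ samples at the rate $n^{-2s^*/(2s^*+1)}$ up to logarithmic factors, with $s^*$ as in \eqref{sstar} below. The lower bounds in \cite{SN,YF} involve another exponent $s^{**}$. The two agree for H\"older components, but can be far apart when the integrability indices $q_m$ are finite. Finding the minimax rate is posed as an open problem in \cite[Section 4]{YF}.

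We solve this problem as part of a theory that covers all architectures and all input distributions. The main results are the following.
\begin{enumerate}
\item Theorems \ref{general} and \ref{learn} express the approximation error in $L^p(\mu)$ and the minimax risk through one quantity $E_N(\mu,p)$, up to logarithmic factors. The measure $\mu$ and the dimensions of the layers are arbitrary, and each layer may be anisotropic or mixed smooth. Fully-connected networks attain the minimax risk up to logarithmic factors in all these cases.
\item Theorem \ref{full} shows that $s^*$ is the true exponent when the dimensions do not increase, which is the setting of the lower bound in \cite{YF}. For isotropic layers of arbitrary dimensions, it gives a necessary and sufficient condition for $s^*$ to be optimal.
\item Theorem \ref{low} gives the exact exponent for data of Minkowski dimension $D$, for isotropic layers of non-increasing dimensions and any depth, smoothness and integrability. A layer with many weak derivatives can raise the dimension of the data. The resulting law has the same form as Astala's theorem on quasiconformal maps \cite{Astala}.
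\end{enumerate}
We do not optimize the logarithmic factors, and we have no closed formula for the order of $E_N$ outside the cases of Theorems \ref{full} and \ref{low}.

Several ingredients come from earlier work. We use the network encoding of sparse vectors due to Siegel \cite{Siegel} and Yang \cite{Yang}. Comparing sparse approximation with embedded hypercubes is an idea of Donoho \cite{Donoho}. Perturbing one layer and magnifying the perturbation by the later layers is the method of \cite{SH,SN,YF}. There the magnifying functions are singular along a hyperplane, while ours are concentrated at a point. The distortion of dimension by a single Sobolev map was studied by Gehring and V\"ais\"al\"a \cite{GV} and Kaufman \cite{Kaufman}. Lemma \ref{distortion} is a quantitative estimate of this kind which can be iterated through the layers.

Section \ref{sec: spaces} defines the model. Sections \ref{sec: app} and \ref{sec: learn} state the approximation and learning results, which are proved in Sections \ref{sec: proof app} and \ref{sec: proof learn}.

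We write $[i:j]=\{i,\dots,j\}$, $a\land b=\min\{a,b\}$, $a\lor b=\max\{a,b\}$ and $a_+=a\lor0$. Distances and diameters in $\bR^d$ refer to the maximum norm $|\cdot|$. For a multi-index, $|\Bl|$ is the sum of its entries. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may change between occurrences. They depend only on the parameters of the model and, when one is specified, on the family of input distributions.

\section{Besov spaces and the deep composition model}\label{sec: spaces}

Let $\Bs\in(0,\infty)^d$ and $1\le q\le\infty$. For $J\subseteq[1:d]$ and $\Bh\in(0,\infty)^d$, let $\Delta_\Bh^J$ be the product over $j\in J$ of the differences of order $\lfloor s_j\rfloor+1$ and step $h_j$ in the $j$-th variable. For a function $f$ on $[0,1]^d$, put
\[
|f|_J:=\sup_\Bh\ \prod_{j\in J}h_j^{-s_j}\,\|\Delta_\Bh^Jf\|_{L^q},
\]
where the norm is taken over the set on which the difference is defined. The anisotropic Besov space $\mathcal{B}^\Bs_q$ has the norm $\sum_{|J|\le1}|f|_J$. It is called isotropic if all $s_j$ are equal. The mixed smooth space $\mathcal{MB}^s_q$ has the norm $\sum_J|f|_J$ with $\Bs=(s,\dots,s)$. These are the spaces used in \cite{YF}.

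We order the coordinates so that $s_1\le\dots\le s_d$, and put $\us=s_1$. The mean smoothness is $\tilde s=(\sum_j1/s_j)^{-1}$ for $\mathcal{B}^\Bs_q$ and $\tilde s=s$ for $\mathcal{MB}^s_q$. As in \cite{YF}, we assume $\tilde s>1/q$, so that the functions are continuous. Define
\[
\alpha:=\us\Big(1-\frac1{\tilde sq}\Big)>0,\qquad\gamma:=\alpha\land1 .
\]
In the isotropic case $\alpha=s-d/q$. For $0<\theta\le d$, let
\[
\tilde s(\theta):=\frac1q+\frac{\alpha}{\varphi(\theta)},\qquad
\varphi(\theta):=\begin{cases}\int_0^\theta s_1/s_{\lceil u\rceil}\,du&\text{for }\mathcal{B}^\Bs_q,\\ \theta\land1&\text{for }\mathcal{MB}^s_q.\end{cases}
\]
Then $\tilde s(\theta)\ge\tilde s(d)=\tilde s$. For integer $\theta$, this is the mean smoothness of the trace on the first $\theta$ coordinates \cite{Nik}.

Now fix dimensions $d_1,\dots,d_M$ and $d_{M+1}=1$. For each $m\in[1:M]$, fix a space of one of the two kinds on $[0,1]^{d_m}$, and attach the subscript $m$ to its parameters. Let $\mathcal{U}_m$ consist of the maps $[0,1]^{d_m}\to[0,1]^{d_{m+1}}$ whose components lie in its unit ball. The deep composition model is
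\[
\cF:=\{f_M\circ\cdots\circ f_1:f_m\in\mathcal{U}_m\}.
\]
With $\Gamma_m:=\prod_{k>m}\gamma_k$, all our exponents have the form
\[
S(\theta_1,\dots,\theta_M):=\min_{1\le m\le M}\tilde s_m(\theta_m)\Gamma_m .
\]
Writing $\ud_m:=\min_{k\le m}d_k$, we single out
\begin{equation}\label{sstar}
s^*:=S(d_1,\dots,d_M)=\min_m\tilde s_m\Gamma_m,\qquad s^\sharp:=S(\ud_1,\dots,\ud_M)\ge s^*.
\end{equation}
The exponent $s^*$ is that of \cite{YF}, except that $\gamma_m=1-\epsilon$ is used there when $\alpha_m=1$. The exponent of the earlier lower bounds is $s^{**}=\min_m\tilde s_m\prod_{k>m}((\us_k-1/q_k)\land1)$.

A vector $\Bl\in\bN_0^d$ defines a \emph{grid}, the partition of $[0,1]^d$ into $2^{|\Bl|}$ dyadic cells with sides $2^{-\ell_j}$. The cells are half-open, except at the upper faces of the cube. A grid is \emph{admissible of height} $t\in\bN_0$ if $\ell_j=\lfloor ts_1/s_j\rfloor$ for all $j$ in the anisotropic case, and if $|\Bl|=t$ in the mixed case. There are at most $(t+1)^{d-1}$ such grids, and exactly one has $\ell_1=t$. Each satisfies
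\begin{equation}\label{grid}
\max_j\ell_j\le t,\qquad 0\le t\us/\tilde s-|\Bl|\le d .
\end{equation}

\section{Approximation by deep neural networks}\label{sec: app}

Let $\NN(W,L)$ be the class of functions computed by fully-connected ReLU networks with $L$ hidden layers of at most $W$ neurons each and an affine output layer. The weights are unrestricted. A \emph{design} is a Borel probability measure $\mu$ on $[0,1]^{d_1}$. For $1\le p\le\infty$, we study
\[
\cE_p(W,L;\mu):=\sup_{f\in\cF}\ \inf_{g\in\NN(W,L)}\|f-g\|_{L^p(\mu)}.
\]
By \cite[Theorems 7 and 10]{BHLM}, for $WL\ge2$ the pseudo-dimension of $\NN(W,L)$ is at most a constant times
\[
V(W,L):=W^2L^2\log(WL)\land W^3L^2 .
\]

\subsection{Arbitrary architectures and designs}

Let $\cR_m(\mu)$ be the set of images of $\mu$ under the maps $f_{m-1}\circ\cdots\circ f_1$ with $f_k\in\mathcal{U}_k$, where $\cR_1(\mu)=\{\mu\}$. These are the possible distributions of the input of the $m$-th layer. Let $\nu_\Bl(K)$ be the $K$-th largest mass that a measure $\nu$ gives to a cell of the grid $\Bl$, and zero if the grid has fewer than $K$ cells. For $N\in\bN$, define $E_N(\mu,p):=\max_mE_{N,m}(\mu,p)$, where
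\begin{equation}\label{EN}
E_{N,m}(\mu,p):=\sup\ \big(2^{-\alpha_mt}K^{-1/q_m}\big)^{\Gamma_m}\big(K\nu_\Bl(K)\big)^{1/p}.
\end{equation}
The supremum runs over $\nu\in\cR_m(\mu)$, the admissible grids $\Bl$ of the $m$-th layer, with $t$ denoting the height, and the integers $K\ge N$ with $\nu_\Bl(K)>0$. An empty supremum is zero. The first factor is the amplitude of $K$ bumps that fit into the unit ball, after the later layers have magnified them. The second factor accounts for the mass that they carry. Note that $E_N\le E_1=1$.

\begin{theorem}\label{general}
There is a constant $C_*$, depending only on the model, such that the following holds for every design $\mu$, every $1\le p\le\infty$ and all integers $N\ge1$ and $\lambda\ge2$.
\begin{enumerate}
\item If $W,L\ge C_*$, $L\log W\ge C_*\lambda$ and $WL\ge\sqrt N\lambda^{C_*}$, then
\[
\cE_p(W,L;\mu)\le\lambda^{C_*}E_N(\mu,p)+2^{-\lambda}.
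\]
\item If $WL\ge2$ and $N\ge C_*V(W,L)$, then $\cE_p(W,L;\mu)\ge E_N(\mu,p)/C_*$.
\end{enumerate}
\end{theorem}

For any fixed $A$, the choice $\lambda=\lceil A\log_2(WL)\rceil$ satisfies $L\log W\ge C_*\lambda$ once $W$ and $L$ exceed a constant. So the error is $E_N$ with $N$ of order $(WL)^2$, up to logarithmic factors and an additive term $(WL)^{-A}$.

We say that a family $\cM$ of designs has \emph{index} $\sigma>0$ if, for all $N$ and $p$,
\[
N^{-\sigma}\lesssim\sup_{\mu\in\cM}E_N(\mu,p)\lesssim N^{-\sigma}(\log2N)^C.
\]
Taking $A=2\sigma$ and $N=\lfloor(WL)^2\lambda^{-2C_*}\rfloor$ in Part (1), and $N=\lceil C_*V(W,L)\rceil$ in Part (2), we get the following.

\begin{corollary}\label{cor app}
If $\cM$ has index $\sigma$, then for $1\le p\le\infty$ and sufficiently large $W,L$,
\[
V(W,L)^{-\sigma}\lesssim\sup_{\mu\in\cM}\cE_p(W,L;\mu)\lesssim(WL)^{-2\sigma}(\log(WL))^C.
\]
\end{corollary}

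\subsection{Full-dimensional data}

\begin{theorem}\label{full}
Let $\cM$ consist either of the Lebesgue measure alone or of all designs. Then $N^{-s^\sharp}\lesssim\sup_{\mu\in\cM}E_N(\mu,p)\le N^{-s^*}$, and the following holds.
\begin{enumerate}
\item If $s^\sharp=s^*$, then $\cM$ has index $s^*$. This is the case when $d_1\ge\dots\ge d_M$, and also when all layers are mixed smooth.
\item If $\gamma_m=1$ for every $m<M$ with $d_{m+1}>\ud_m$, then $\cM$ has index $s^\sharp$.
\item If all layers are isotropic and $s^\sharp>s^*$, then $\sup_\mu E_N(\mu,p)\lesssim N^{-s^*-\epsilon}$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

Part (1) and Corollary \ref{cor app} replace $s^{**}$ by $s^*$ in the lower bound of \cite[Theorem 3.6]{YF}. Suppose that the layers are anisotropic, their dimensions do not increase and no $\alpha_m$ equals one. Together with \cite[Theorem 3.5]{YF}, we then obtain the exact order $L^{-2s^*}$ in $L^p([0,1]^{d_1})$ for every sufficiently large fixed width. For example, two isotropic layers with $d_m=4$, $s_m=5/2$ and $q_m=2$ have $s^{**}=5/8$, while the true exponent is $s^*=5/16$.

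For isotropic layers, Parts (1) and (3) say that $s^*$ is optimal if and only if the minimum defining it is attained at a layer whose dimension exceeds none of the earlier ones.

\begin{remark}
The assumptions in Parts (2) and (3) cannot be dropped. Take $M=2$, $\Bs_1=(1/2,2)$, $\Bs_2=(1,1,1)$ and $q_1=q_2=\infty$, so that $s^\sharp=2/5$ and $s^*=1/3$. If $H$ is the Hilbert curve, then $f_1(x)=c\,(H(x_1),x_2)$ maps the Lebesgue measure to the uniform distribution on $[0,c]^3$. By \eqref{EN}, the index is $1/3$.
\end{remark}

\subsection{Low-dimensional data}

For $0<D\le d_1$, let $\cM_D$ be the family of designs whose support can be covered by at most $2^{d_1}\delta^{-D}$ cubes of side $\delta$, for every $\delta\in(0,1]$. Any larger constant could replace $2^{d_1}$.

\begin{theorem}\label{low}
\begin{enumerate}
\item If all layers are isotropic and $d_1\ge\dots\ge d_M$, then $\cM_D$ has index
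\[
S(D_1,\dots,D_M)=\min_{1\le m\le M}\Big(\frac1{q_m}+\frac{s_m-d_m/q_m}{D_m}\Big)\prod_{k>m}\gamma_k,
\]
where
\begin{equation}\label{Dm}
\frac1{D_m}:=\frac1{d_m}+\Big(\frac1D-\frac1{d_m}\Big)_+\prod_{k<m}\gamma_k .
\end{equation}
\item If $\gamma_m=1$ for all $m<M$, with layers of any kind and dimension, then $\cM_D$ has index $S(D\land\ud_1,\dots,D\land\ud_M)$.
\end{enumerate}
\end{theorem}

In Part (1) each exponent $\gamma_k$ acts in both directions. It magnifies the errors of the earlier layers, and it raises the dimension for the later ones. For H\"older components of smoothness at least one, all $\gamma_k$ equal one and neither effect occurs.

\begin{remark}
The dimension of the data does not determine the rate by itself. Take two isotropic layers with $d_1=d_2=4$, $(s_1,q_1)=(5/2,2)$ and $(s_2,q_2)=(1,\infty)$. For $D=1$ we get $D_2=8/5$, so $\cM_1$ has index $5/8$.

Now let $\mu$ be supported on an edge of the cube. In the expansion of $f_1$ from Lemma \ref{spline}, only $O(2^t)$ splines of height $t$ meet this edge. By the Cauchy--Schwarz inequality, the moduli of their coefficients have a bounded sum. So for every $t\ge1$, the image of the edge lies within $O(2^{-t/2})$ of a curve of length $O(t)$. Lemma \ref{count} then gives the faster rate $E_N\lesssim N^{-1}(\log2N)^C$.
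\end{remark}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllcc}\toprule
&\textbf{model}&\textbf{data}&\textbf{upper bound}&\textbf{lower bound}\\\midrule
\cite{YF}&$d_m$ non-increasing&cube&$s^*$&$s^{**}$\\
Theorem \ref{full}(1)&$d_m$ non-increasing&cube&$s^*$&$s^*$\\
Theorem \ref{full}(2)&$\gamma_m=1$ if $d_{m+1}>\ud_m$&cube&$s^\sharp$&$s^\sharp$\\
Theorem \ref{low}(1)&isotropic, $d_m$ non-increasing&$\cM_D$&$S(D_1,\dots,D_M)$&$S(D_1,\dots,D_M)$\\\bottomrule
\end{tabular}
\caption{Exponents $\sigma$ in bounds of order $(WL)^{-2\sigma}$, up to logarithmic factors.}
\end{table}

\section{Nonparametric regression}\label{sec: learn}

We observe $n\ge2$ independent copies of $(X,Y)$, where $X\sim\mu$, $Y=f(X)+\xi$, and $\xi$ is standard normal and independent of $X$. The minimax risk is
\[
R_n(\mu):=\inf_{\widehat h}\ \sup_{f\in\cF}\bE\|\widehat h-f\|_{L^2(\mu)}^2,
\]
where the estimator may depend on $\mu$. Let $\widehat h_n$ be a minimizer of $\sum_i(h(X_i)-Y_i)^2$ over $\NN(W,L)$, truncated afterwards at the levels $\pm c\log n$. As in \cite{KL,YF}, we assume that a minimizer exists. Put
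\[
r_n(\mu):=\min_{N\in\bN}\big\{E_N(\mu,2)^2+N/n\big\},
\]
and let $N_n$ attain this minimum.

\begin{theorem}\label{learn}
Let $\mu$ be any design and $\lambda=\lceil\log_22n\rceil$. Suppose that $W,L\ge C_*$, $L\log W\ge C_*\lambda$ and $\sqrt{N_n}\lambda^{C_*}\le WL\le2\sqrt{N_n}\lambda^{C_*}$. Then
\[
r_n(\mu)\lesssim R_n(\mu)\le\sup_{f\in\cF}\bE\|\widehat h_n-f\|_{L^2(\mu)}^2\lesssim r_n(\mu)(\log n)^C,
\]
with constants that do not depend on $\mu$ or $n$.
\end{theorem}

The estimator uses the design and the model only through the size of the network. The indices found in Section \ref{sec: app} give explicit rates.

\begin{corollary}\label{cor learn}
If $\cM$ has index $\sigma$, then $\sup_{\mu\in\cM}R_n(\mu)\gtrsim n^{-2\sigma/(2\sigma+1)}$. If $W,L$ are sufficiently large and $WL\asymp n^{1/(4\sigma+2)}$, then
\[
\sup_{\mu\in\cM}\sup_{f\in\cF}\bE\|\widehat h_n-f\|_{L^2(\mu)}^2\lesssim n^{-\frac{2\sigma}{2\sigma+1}}(\log n)^C.
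\]
\end{corollary}

In particular, for the uniform design and $d_1\ge\dots\ge d_M$, no estimator improves on $n^{-2s^*/(2s^*+1)}$. Hence the rate in \cite[Theorem 4.4]{YF} is minimax optimal up to logarithmic factors for all values of the $q_m$.

\section{Proofs of approximation results}\label{sec: proof app}

\subsection{Preliminary constructions}

In this subsection we consider one layer and omit its subscript. Write $2^\Bl x=(2^{\ell_j}x_j)_j$. Fix an even integer $r>s_d+1$, and let $B$ be the B-spline of order $r$ with knots $0,\dots,r$. For $\Bi\in\bZ^d$, put $B_{\Bl,\Bi}(x)=\prod_jB(2^{\ell_j}x_j-i_j)$. We need the standard quasi-interpolant expansion; see \cite{Leisner,SN} for the anisotropic case and \cite{Dung} for the mixed case.

\begin{lemma}\label{spline}
Every $f$ in the unit ball has a uniformly convergent expansion $f=\sum_\Bl\sum_\Bi a_{\Bl,\Bi}B_{\Bl,\Bi}$ over the admissible grids, such that $\|(a_{\Bl,\Bi})_\Bi\|_q\lesssim2^{-\alpha t}$ for each grid $\Bl$ of height $t$.
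\end{lemma}

At any point, at most $r^d$ splines of one grid are nonzero. Each takes values in $[0,1]$ and has Lipschitz constant $O(2^t)$. So any subsum $u$ of the terms of one grid satisfies
\begin{equation}\label{holder}
\|u\|_\infty\lesssim2^{-\alpha t},\qquad|u(x)-u(y)|\lesssim2^{-\alpha t}\big(1\land2^t|x-y|\big)\le|x-y|^\gamma .
\end{equation}

\begin{lemma}\label{bump}
Let $\psi\in C_c^\infty(\bR^d)$ be fixed and let $\Bl$ be admissible of height $t$. The function $u(x)=\sum_\Bi b_\Bi\psi(2^\Bl x-\Bi)$ has Besov norm at most $C2^{\alpha t}\|b\|_q$.
\end{lemma}
\begin{proof}
The supports have bounded overlap, so $\|\partial^\kappa u\|_{L^q}\lesssim2^{\kappa\cdot\Bl-|\Bl|/q}\|b\|_q$ for each fixed multi-index $\kappa$. Therefore
\[
\|\Delta_\Bh^Ju\|_{L^q}\lesssim2^{-|\Bl|/q}\|b\|_q\prod_{j\in J}(1\land2^{\ell_j}h_j)^{\lfloor s_j\rfloor+1}\le2^{-|\Bl|/q}\|b\|_q\prod_{j\in J}(2^{\ell_j}h_j)^{s_j}.
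\]
Every $J$ that occurs in the norm has $\sum_{j\in J}\ell_js_j\le t\us$. Finally, $2^{t\us-|\Bl|/q}\asymp2^{\alpha t}$ by \eqref{grid}.
\end{proof}

From now on, $\psi$ is smooth, is supported in $(-1,2)^d$, takes values in $[0,1]$ and equals one on $[0,1]^d$. The next lemma shows that a single bump attains the H\"older exponent $\gamma$, and that it does so by acting linearly.

\begin{lemma}\label{magnify}
There is $c\in(0,1]$ such that, for each $v\in(0,1]$, some $g:[0,1]^d\to[0,1]$ in the unit ball satisfies $g(x)=cv^{\gamma-1}x_1$ on $[0,v]^d$. In the isotropic case, $x_1$ can be replaced by any coordinate.
\end{lemma}
\begin{proof}
If $\gamma=1$, take $g(x)=cx_1$. Otherwise $\gamma=\alpha$. Choose $t$ with $2^{-t-1}<v\le2^{-t}$, take the grid of height $t$ with $\ell_1=t$, and put $g(x)=cv^{\gamma-1}x_1\psi(2^\Bl x)$. Then $0\le g\le4c$. Lemma \ref{bump}, applied to $z_1\psi(z)$, bounds the norm of $g$ by $Ccv^{\gamma-1}2^{-t}2^{\gamma t}\le Cc$. It remains to take $c$ small.
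\end{proof}

We turn to networks. We use the usual rules for composing and concatenating them. In particular, a sum of $k$ functions from $\NN(W,L)$ on $\bR^d$ lies both in $\NN(kW,L)$ and in $\NN(W+2d+2,kL)$ \cite[Proposition 5.1]{YF}. The following facts are from \cite[Lemma 4.11, Lemma 4.4 and Theorem 4.6]{Yang}.
\begin{enumerate}[label=(N\arabic*)]
\item For $k\ge4$, some function in $\NN(3k2^k+3,L)$ maps $[-1,1]^2$ to $[-1,1]$ and approximates $xy$ there within $2^{-2kL-1}$.
\item For $0<\epsilon<2^{-k}$, some function in $\NN(2^{\lceil k/L\rceil+1},L)$ equals $i$ on $[i2^{-k},(i+1)2^{-k}-\epsilon)$ for all $i\in[0:2^k-1]$.
\item Let $J,K,S,T\in\bN$ and $b\in\bZ^J$ with $\|b\|_1\le K\le J$. The map $i\mapsto b_i$ is computed by a network of depth $4S(T+2)$ and width at most $C(\sqrt{K/T}/S+(J/K)^{1/T})$.
\end{enumerate}

\begin{lemma}\label{network}
Fix $A\in\bN$. Let $\lambda,W_0\ge2$ and $N,L_0\ge1$ be integers with $L_0\log_2W_0\ge\lambda$ and $(W_0L_0)^2\ge N\lambda$. Let $u$ be a combination of splines on the admissible grids of height at most $A\lambda$. Suppose that each grid has at most $AN$ nonzero coefficients, all of modulus at most $A$. Then there is
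\[
g\in\NN(C\lambda^{d+1}W_0,CL_0)\cap\NN(CW_0,C\lambda^{d+1}L_0)
\]
with $|u-g|\le2^{-A\lambda}$ on $[0,1]^d$. Here $C$ also depends on $A$.
\end{lemma}
\begin{proof}
Expand the coefficients to $C\lambda$ binary digits, and split the indices of each grid by their residues modulo $r+1$. Up to an error $2^{-A\lambda-1}$, this writes $u$ as a combination with bounded weights of at most $C\lambda^{d+1}$ functions
\[
v=\sum_{\Bi\equiv\Bc}b_\Bi B_{\Bl,\Bi},\qquad b_\Bi\in\{-1,0,1\},\quad\|b\|_1\le AN,\quad\Bc\in[0:r]^d.
\]
By the rule for sums, it suffices to approximate each $v$ within $2^{-A'\lambda}$ by a function in $\NN(CW_0,CL_0)$, for any prescribed constant $A'$.

Put $z_j=2^{\ell_j}x_j-c_j$ and $n_j=\lfloor z_j/(r+1)\rfloor$. Since $B$ is supported on $[0,r]$ and symmetric about $r/2$,
\begin{equation}\label{lookup}
v(x)=b_{\Bc+(r+1)\Bn}\prod_{j=1}^dB\Big(\frac r2+\dist\big(z_j-\tfrac r2,(r+1)\bZ\big)\Big).
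\end{equation}
Note that $W_0^{L_0}\ge2^\lambda$. The $k$-fold iterate of $y\mapsto\dist(W_0y,2\bZ)$ on $[0,1]$ is $\dist(W_0^ky,2\bZ)$. So the distances in \eqref{lookup} are computed exactly within the allowed size. The spline $B$ is a fixed combination of powers of ReLU functions. Hence (N1), with $k=4\lor\lceil\frac12\log_2W_0\rceil$ and depth $CL_0$, approximates the product in \eqref{lookup} to the required accuracy.

By (N2), after rescaling, we compute $n_j$ exactly whenever $z_j-(r+1)n_j<r$. An affine map enumerates the possible vectors $\Bn$ by $[1:J]$, where $J\le2^{C\lambda}$. Apply (N3) with $K=J\land AN$, $T=\lceil C\lambda/\log_2W_0\rceil$ and $S=\lceil L_0/T\rceil$. Since $T\lesssim\lambda\land L_0$, this computes $b_{\Bc+(r+1)\Bn}$ with depth $O(L_0)$ and width $O(\sqrt{NT}/L_0+W_0)=O(W_0)$.

Clip the result to $[-1,1]$ and use (N1) to multiply it by the approximate product. If some $n_j$ is computed wrongly, then the product in \eqref{lookup} vanishes. So the error bound holds at these points too.
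\end{proof}

\subsection{Approximation upper bound}

\begin{proof}[Proof of Theorem \ref{general}(1)]
Fix $f=f_M\circ\cdots\circ f_1\in\cF$, and let $A$ be a large constant.

\textbf{Step 1: selection of the splines.} Fix $m$, a component of $f_m$ and a grid $\Bl$ of height $t\le A\lambda$. Let $\nu$ be the image of $\mu$ under $f_{m-1}\circ\cdots\circ f_1$, and omit the subscript $m$. From the expansion in Lemma \ref{spline}, keep the $N$ terms of this grid with the largest coefficients in modulus. Keep also all terms that do not vanish identically on the $N$ cells of largest $\nu$-mass. This makes at most $(1+r^d)N$ terms.

Let $u$ be the sum of the other terms of the grid, and let $b_Q=\sup_Q|u|$ for each cell $Q$. Then $b_Q=0$ on the $N$ heaviest cells, $\|b\|_q\lesssim2^{-\alpha t}$ and $\|b\|_\infty\lesssim2^{-\alpha t}N^{-1/q}$. So the $i$-th largest $b_Q$ is at most $C2^{-\alpha t}(N+i)^{-1/q}$. For $p<\infty$, the rearrangement inequality and \eqref{EN} give
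\[
\int|u|^{p\Gamma}d\nu\le\sum_{N<K\le2^{|\Bl|}}\big(C2^{-\alpha t}K^{-1/q}\big)^{p\Gamma}\nu_\Bl(K)\le(CE_N(\mu,p))^p\sum_{K\le2^{|\Bl|}}\frac1K .
\]
Hence
\begin{equation}\label{remainder}
\big\||u|^\Gamma\big\|_{L^p(\nu)}\le CA\lambda E_N(\mu,p).
\end{equation}
This also holds for $p=\infty$. Indeed, either $\nu_\Bl(N+1)=0$ and $u$ vanishes $\nu$-almost everywhere, or we can use $K=N+1$ in \eqref{EN}.

\textbf{Step 2: propagation of the errors.} Define the components of $g_m$ by summing the kept terms over all grids of height at most $A\lambda$ and clipping to $[0,1]$. By \eqref{holder}, $g_m$ is $\gamma_m$-H\"older with constant $C(A\lambda)^{d_m}$. Let $h_m:[0,1]^{d_m}\to[0,1]^{d_{m+1}}$ be arbitrary maps. Replacing $h_m$ by $g_m$ one layer at a time, starting from the last, we find
\begin{equation}\label{telescope}
|h_M\circ\cdots\circ h_1-g_M\circ\cdots\circ g_1|\le C(A\lambda)^C\sum_{m=1}^M\big|(h_m-g_m)\circ h_{m-1}\circ\cdots\circ h_1\big|^{\Gamma_m}.
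\end{equation}
Take $h_m=f_m$. Clipping does not increase the error, and the grids of height above $A\lambda$ contribute at most $C2^{-\alpha_mA\lambda/2}$ to $f_m$. Since $y\mapsto y^{\Gamma_m}$ is subadditive, \eqref{remainder} yields
\[
\|f-g_M\circ\cdots\circ g_1\|_{L^p(\mu)}\le C(A\lambda)^C\big(E_N(\mu,p)+2^{-cA\lambda}\big).
\]
Next, let $h_m$ consist of the clipped networks from Lemma \ref{network}, so that $|h_m-g_m|\le2^{-A\lambda}$. By \eqref{telescope}, passing from the $g_m$ to the $h_m$ adds at most $C(A\lambda)^C2^{-cA\lambda}$. The constants in this step do not depend on $A$. We fix $A$ so that the two exponentially small terms sum to at most $2^{-\lambda}$ for all $\lambda\ge2$. This gives the asserted error if $C_*$ is large.

\textbf{Step 3: the size of the network.} Put $k=1+\max_md_m$. For some integer constant $C_1$, the function $h_M\circ\cdots\circ h_1$ lies in $\NN(C_1\lambda^kW_0,C_1L_0)$ and in $\NN(C_1W_0,C_1\lambda^kL_0)$. It remains to choose $W_0$ and $L_0$, with $C_*$ large.

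If $L\ge C_1\lambda^{k+1}$, take $W_0=\lfloor W/C_1\rfloor\ge2$ and $L_0=\lfloor L/(C_1\lambda^k)\rfloor\ge\lambda$. Otherwise $W\ge\lambda^{C_*-k-1}/C_1$, and we take $W_0=\lfloor W/(C_1\lambda^k)\rfloor\ge\sqrt W$ and $L_0=\lfloor L/C_1\rfloor$. In both cases the assumptions give $L_0\log_2W_0\ge\lambda$ and $W_0L_0\ge WL/(4C_1^2\lambda^k)\ge\sqrt{N\lambda}$, as Lemma \ref{network} requires.
\end{proof}

\subsection{Approximation lower bound}

\begin{lemma}\label{cube}
Suppose $E_N(\mu,p)>0$. Then there are an integer $K\ge cN$, numbers $a,w>0$, Borel sets $Z_1,\dots,Z_K$ and continuous functions $\phi_i:[0,1]^{d_1}\to[0,a]$ such that
\begin{enumerate}
\item $\phi_i\phi_j=0$ for $i\neq j$, $\phi_i=a$ on $Z_i$ and $\mu(Z_i)\ge w$;
\item $f_\omega:=\sum_i\omega_i\phi_i\in\cF$ for every $\omega\in[0,1]^K$;
\item $a(Kw)^{1/p}\gtrsim E_N(\mu,p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $m$, $\nu$, a grid $\Bl$ of height $t$ and $K_0\ge N$ for which the expression in \eqref{EN} is at least $E_N(\mu,p)/2$. Let $F=f_{m-1}\circ\cdots\circ f_1$ map $\mu$ to $\nu$, and put $w=\nu_\Bl(K_0)$. Among the $K_0$ heaviest cells, choose $K\ge3^{-d_m}K_0$ cells $Q_1,\dots,Q_K$ whose indices are congruent modulo $3$. The corresponding translates $\psi_i$ of $\psi(2^\Bl\,\cdot)$ have disjoint supports, and $\psi_i=1$ on $Q_i$.

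Put $v=c2^{-\alpha_mt}K_0^{-1/q_m}$ with $c$ small. By Lemma \ref{bump}, the map $f_m=(v\sum_i\omega_i\psi_i,0,\dots,0)$ belongs to $\mathcal{U}_m$. Its first component takes values in $[0,v]$. For $k>m$, let $f_k=(g,0,\dots,0)$, where $g$ is given by Lemma \ref{magnify} for the interval reached so far. These layers do not depend on $\omega$. Together they map $[0,v]$ linearly onto $[0,a]$, where $a\asymp v^{\Gamma_m}$. Thus $\phi_i=a\,\psi_i\circ F$ and $Z_i=F^{-1}(Q_i)$ have the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(2)]
We may assume $E_N(\mu,p)>0$ and use Lemma \ref{cube}. For each $\omega\in\{0,1\}^K$, pick any $g_\omega\in\NN(W,L)$. Draw $\omega$ uniformly and $x_i$ from $\mu(\cdot\,|\,Z_i)$, all independently.

Let $P\lesssim V(W,L)$ be the pseudo-dimension of $\NN(W,L)$. Fix $x_1,\dots,x_K$. By Sauer's lemma, networks produce at most $(3K/P)^P$ patterns $(\mathbf{1}\{g(x_i)>a/2\})_i$. If $C_*$ is large, then so is $K/P$, and this number is at most $\frac12\exp(K/8)$. By Hoeffding's inequality, $\omega$ lies within Hamming distance $K/4$ of a given pattern with probability at most $\exp(-K/8)$. So the expected distance between $\omega$ and the pattern of $g_\omega$ is at least $K/8$.

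Each disagreement means that $|f_\omega(x_i)-g_\omega(x_i)|\ge a/2$. Averaging over the $x_i$, we find $\omega$ with $\|f_\omega-g_\omega\|_{L^1(\bar\mu)}\ge a/16$, where $\bar\mu=K^{-1}\sum_i\mu(\cdot\,|\,Z_i)$. The sets $Z_i$ are disjoint, so $\mu\ge Kw\bar\mu$. It follows that
\[
\|f_\omega-g_\omega\|_{L^p(\mu)}\ge(Kw)^{1/p}a/16\gtrsim E_N(\mu,p).\qedhere
\]
\end{proof}

\subsection{Dimension of the hidden features}

Fix a family $\cM$ of designs. We say that the $m$-th layer \emph{sees dimension} $\theta$ if the support of every $\nu\in\cR_m(\mu)$, $\mu\in\cM$, can be covered by $C\delta^{-\theta}\log^C(2/\delta)$ cubes of side $\delta$ for all $\delta\in(0,1]$. This is an upper bound, and it always holds with $\theta=d_m$.

\begin{lemma}\label{count}
If the $m$-th layer sees dimension $\theta\le d_m$, then
\[
\sup_{\mu\in\cM}E_{N,m}(\mu,p)\lesssim N^{-\tilde s_m(\theta)\Gamma_m}(\log2N)^C.
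\]
\end{lemma}
\begin{proof}
Suppose that $K$ cells of a grid of height $t$ have positive $\nu$-mass. We claim that
\[
K\lesssim(1+t)^C2^{\varphi_m(\theta)t}.
\]
For an anisotropic layer, put $j=\lceil\theta\rceil$ and $\delta=2^{-\ell_j}$. A cube of side $\delta$ meets at most $C\prod_{i<j}2^{\ell_i-\ell_j}$ cells, and $\theta\ell_j+\sum_{i<j}(\ell_i-\ell_j)\le\varphi_m(\theta)t$. For a mixed layer, use $\delta=2^{-t}$ if $\theta<1$, and $K\le2^t$ otherwise. This proves the claim.

The claim implies $2^{-t}\lesssim K^{-1/\varphi_m(\theta)}(\log2K)^C$. Insert this in \eqref{EN} and use $K\nu_\Bl(K)\le1$.
\end{proof}

For isotropic layers, covering numbers alone lose information from one layer to the next. We therefore allow sets of different sizes and weight them by the dimension $e$ of the space in which they will finally lie. Fix $e\in\bN$. For $J\ge1$ and $\delta\in(0,1]$, call a set \emph{$(J,\delta)$-thin} if it is covered by sets of diameters at most $\rho_i$, where
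\[
\rho_i\ge\delta,\qquad\sum_i(\rho_i/\delta)^e\le J .
\]

\begin{lemma}\label{distortion}
Let $f$ be a map from an isotropic layer with parameters $q$ and $\gamma$, and put $\beta=\frac{1-\gamma}e\land\frac1q$. If $Z$ is a $(J,\delta)$-thin subset of its domain, then $f(Z)$ is $(C\lambda^{e+1}J,\delta')$-thin, where
\[
\delta'=\delta^\gamma J^{-\beta},\qquad\lambda=\log_2(2J/\delta).
\]
\end{lemma}
\begin{proof}
Expand $f$ by Lemma \ref{spline}, with vector coefficients $a_{t,\Bi}$ indexed by the height $t$. After dividing $f$ by a constant, we may assume that
\begin{equation}\label{normal}
\big\|(2^{\gamma t}|a_{t,\Bi}|)_\Bi\big\|_q\le1\qquad\text{for all }t.
\end{equation}
Discard the terms with $|a_{t,\Bi}|<\delta'$. Since $\delta'\ge\delta/J$, this changes $f$ by at most $C\sum_t(\delta'\land2^{-\gamma t})\lesssim\lambda\delta'$, and only $O(\lambda)$ heights remain.

Let $\Lambda(x)$ be the maximum of $2^t|a_{t,\Bi}|$ over the remaining terms that are nonzero at $x$, and zero if there are none. Summing the Lipschitz bounds of the terms that are nonzero at $x$ or at $y$ gives
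\begin{equation}\label{pointwise}
|f(x)-f(y)|\lesssim\lambda\big((\Lambda(x)\lor\Lambda(y))|x-y|+\delta'\big).
\end{equation}
As in the usual Lipschitz truncation of Sobolev functions, we split $Z$ according to the size of $\Lambda$.

Consider first the points with $\Lambda(x)\le\delta'/\delta$. By \eqref{pointwise}, those in the $i$-th covering set have an image of diameter at most $C\lambda\delta'\rho_i/\delta$. These images contribute at most $(C\lambda)^eJ$ to the sum that defines thinness.

Assign every other point to a term that attains $\Lambda(x)$. The points assigned to $(t,\Bi)$ lie in a cube of side $r2^{-t}$. By \eqref{pointwise}, their image has diameter at most $C\lambda|a_{t,\Bi}|$. If some point is assigned to this term, then $\tau:=|a_{t,\Bi}|/\delta'$ satisfies $\tau\ge1$ and $2^t>1/(\tau\delta)$. Hence
\[
2^{\gamma t}|a_{t,\Bi}|>\tau^{1-\gamma}\delta'\delta^{-\gamma}=\tau^{1-\gamma}J^{-\beta}.
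\]
If $\beta=0$, this contradicts \eqref{normal}, so there are no such terms. If $\beta>0$, then
\[
\tau^e\le\tau^{(1-\gamma)/\beta}\le J\big(2^{\gamma t}|a_{t,\Bi}|\big)^{1/\beta}.
\]
By \eqref{normal} and $1/\beta\ge q$, the sum of $\tau^e$ over the terms of one height is at most $J$. So these images contribute at most $C\lambda^{e+1}J$ in total.
\end{proof}

For an isotropic layer, put $\Phi_m(x)=(1/q_m+\alpha_mx)\Gamma_m$. This function is strictly increasing, and $\Phi_m(1/\theta)=\tilde s_m(\theta)\Gamma_m$ for $\theta\le d_m$.

\begin{proposition}\label{chain}
Let all layers be isotropic. Suppose that $m_0\le m$ and that the $m_0$-th layer sees dimension $1/x$. For $k\in[m_0:m]$, put
\[
y_k=\frac1{d_m}+\Big(x-\frac1{d_m}\Big)\prod_{m_0\le j<k}\gamma_j .
\]
Then the $m$-th layer sees a dimension $1/z\le d_m$ such that $\Phi_m(z)\ge\min_{k\in[m_0:m]}\Phi_k(y_k)$.
\end{proposition}
\begin{proof}
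Take $e=d_m$, and define
\[
x_{m_0}=x,\qquad x_{k+1}=\gamma_kx_k+\beta_k,\qquad\beta_k=\frac{1-\gamma_k}e\land\frac1{q_k}.
\]
For $J\ge2$, the supports at the $m_0$-th layer are $(CJ\log^CJ,J^{-x})$-thin. Apply Lemma \ref{distortion} successively. The supports at the $k$-th layer are then $(J_k,\delta_k)$-thin, with $J\le J_k\lesssim J\log^CJ$ and $J^{-C}\lesssim\delta_k\le J^{-x_k}$.

In $\bR^e$, a set of diameter at most $\rho$, where $\rho\ge\delta_m$, is covered by $(2\rho/\delta_m)^e$ cubes of side $\delta_m$. So the $m$-th layer sees dimension $1/x_m$. Put $z=x_m\lor1/d_m$.

If $\beta_k=(1-\gamma_k)/e$ for all $k\in[m_0:m-1]$, then $x_m=y_m$ and we are done. Otherwise, let $k$ be the first index with $\beta_k=1/q_k<(1-\gamma_k)/e$. Then $x_k=y_k$ and $\gamma_k=\alpha_k<1$. Since $x_m\ge x_{k+1}\prod_{k<j<m}\gamma_j$, we get
\[
\Phi_m(z)\ge\gamma_m\Gamma_mx_m\ge\Gamma_kx_{k+1}=\Gamma_k(\alpha_ky_k+1/q_k)=\Phi_k(y_k).\qedhere
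\]
\end{proof}

\subsection{Proof of Theorem \ref{full}}

In \eqref{EN} we have $K\le2^{|\Bl|}$. So \eqref{grid} gives $2^{-\alpha_mt}\le K^{1/q_m-\tilde s_m}$, and $E_N(\mu,p)\le N^{-s^*}$ for every design.

For the lower bound, let $\mu$ be the Lebesgue measure, fix $m$ and put $j=\ud_m$. For $k<m$, take
\begin{equation}\label{projection}
f_k(y)=c\,(y_1,\dots,y_j,0,\dots,0),
\end{equation}
where $c$ is a small power of $1/2$. Then $\nu$ is uniform on $[0,c_0]^j\times\{0\}$, where $c_0=c^{m-1}$. On the grid of height $t$ with $\ell_1=t$, it is spread evenly over
\[
K=\prod_{i\le j}(1\lor c_02^{\ell_i})\asymp2^{\varphi_m(j)t}
\]
cells. Choose the least $t$ with $K\ge N$. Then $K\asymp N$ and $K\nu_\Bl(K)=1$, so $E_{N,m}\gtrsim N^{-\tilde s_m(j)\Gamma_m}$. This proves the first assertion and Part (1).

If $\gamma_m=1$, summing \eqref{holder} over the grids gives $|f_m(x)-f_m(y)|\lesssim\delta\log^{d_m}(2/\delta)$ for $|x-y|\le\delta\le1$. Hence the next layer sees any dimension that the $m$-th layer sees. Under the assumption of Part (2), induction on $m$ shows that the $m$-th layer sees dimension $\ud_m$. Lemma \ref{count} completes the proof of Part (2).

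For Part (3), we show by induction that the $m$-th layer sees a dimension $1/z_m\le d_m$ with $\Phi_m(z_m)>s^*$. If $d_m=\ud_m$, take $z_m=1/d_m$, for which $\Phi_m(z_m)\ge s^\sharp>s^*$.

Otherwise, let $m_0<m$ be the last index with $d_{m_0}<d_m$. Apply Proposition \ref{chain} with $x=z_{m_0}>1/d_m$. We have $\Phi_{m_0}(y_{m_0})>s^*$ by the induction hypothesis. For $m_0<k\le m$, we have $y_k>1/d_m\ge1/d_k$, so $\Phi_k(y_k)>\Phi_k(1/d_k)\ge s^*$. This completes the induction, and Lemma \ref{count} gives Part (3). \qed

\subsection{Proof of Theorem \ref{low}}

\textbf{Part (1), upper bound.} Put $G_m=\prod_{k<m}\gamma_k$ and fix $m$. If $D\ge d_m$, then $D_m=d_m$, and we apply Lemma \ref{count} with $\theta=d_m$. If $D<d_m$, apply Proposition \ref{chain} with $m_0=1$ and $x=1/D$. For $k\le m$ we have $D<d_m\le d_k$, and so
\[
y_k=\frac{G_k}D+\frac{1-G_k}{d_m}\ge\frac{G_k}D+\frac{1-G_k}{d_k}=\frac1{D_k}.
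\]
Thus $\Phi_m(z)\ge S(D_1,\dots,D_M)$, and Lemma \ref{count} gives the bound.

\textbf{Part (1), lower bound.} We pack the data into a small cube and let the inner layers dilate it. Fix $m$, and put
\[
e=d_m,\quad\theta=D\land e,\quad b=\lceil N^{1/e}\rceil,\quad K=b^e,\quad\delta=K^{-1/\theta},\quad v=b\delta\le1 .
\]
Let $\mu$ be uniform on the $K$ points of $(\delta[0:b-1])^e\times\{0\}\subseteq[0,v]^{d_1}$. We count the cubes of side $\rho\le1$ needed to cover them. For $\rho\le\delta$, we need at most $K\le\rho^{-\theta}$. For $\delta<\rho\le v$, we need at most $(2v/\rho)^e=2^eK(\delta/\rho)^e\le2^e\rho^{-\theta}$. For $\rho>v$, one cube suffices. Hence $\mu\in\cM_D$.

In each layer $k<m$, use Lemma \ref{magnify} for the first $e$ coordinates and set the other components to zero. This is possible because $d_k\ge d_{k+1}\ge e$. The composition dilates $[0,v]^e$ onto $[0,v']^e$, where $v'\asymp v^{G_m}$. By \eqref{Dm}, the image points have spacing
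\[
v'/b\asymp K^{-G_m(1/\theta-1/e)-1/e}=K^{-1/D_m}.
\]
Take the least $t$ with $2^{-t}<v'/b$. The points lie in distinct cells, so $K\nu_\Bl(K)=1$. Since $N\le K\le2^eN$, we obtain $E_{N,m}(\mu,p)\gtrsim N^{-\tilde s_m(D_m)\Gamma_m}$.

\textbf{Part (2).} As in the proof of Theorem \ref{full}(2), the $m$-th layer sees dimension $\theta=D\land\ud_m$. So Lemma \ref{count} gives the upper bound.

For the lower bound, put $j=\lceil\theta\rceil$ and $\eta=\theta-j+1\in(0,1]$. Take the grid of height $t$ with $\ell_1=t$, and put $b=2^{\lfloor\eta\ell_j\rfloor}$. The set $Z=2^{-\ell_j}[0:b-1]$ is covered by $2\rho^{-\eta}$ intervals of length $\rho$ for every $\rho\le1$. So the uniform measure on $[0,1]^{j-1}\times Z\times\{0\}$ belongs to $\cM_D$. Its image under the maps \eqref{projection} is spread evenly over
\[
K=(1\lor c_0b)\prod_{i<j}(1\lor c_02^{\ell_i})\asymp2^{\varphi_m(\theta)t}
\]
cells. The least $t$ with $K\ge N$ gives $E_{N,m}\gtrsim N^{-\tilde s_m(\theta)\Gamma_m}$. \qed

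\section{Proofs of learning rates}\label{sec: proof learn}

We use the oracle inequality of \cite[Supplement B, Lemma 18]{KL}. Combined with the pseudo-dimension bound as in \cite[Section 6]{YF}, it states that
\begin{equation}\label{oracle}
\bE\|\widehat h_n-f\|_{L^2(\mu)}^2\le C\frac{(WL)^2\log(WL)(\log n)^3}n+2\inf_{g\in\NN(W,L)}\|f-g\|_{L^2(\mu)}^2 .
\end{equation}
Its constant depends on the distribution only through bounds for $\|f\|_\infty$ and $\bE\exp(cY^2)$, and these are uniform in our setting.

For the lower bounds, we claim that every design and every $N\in\bN$ satisfy
\begin{equation}\label{assouad}
R_n(\mu)\gtrsim E_N(\mu,2)^2\land\frac Nn .
\end{equation}
We may assume $E_N(\mu,2)>0$. The functions $\phi_i$ of Lemma \ref{cube} are orthogonal in $L^2(\mu)$, and their squared norms are at least $a^2w$. Multiply each by a factor in $(0,1]$ so that all squared norms equal $b=a^2w\land n^{-1}$. The $2^K$ subsums of the rescaled functions lie in $\cF$.

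If two subsums differ in one term, the corresponding laws of the sample have Kullback--Leibler divergence $nb/2\le1/2$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} shows that any estimator of the $K$ labels makes at least $cK$ errors in expectation for some subsum. By orthogonality, $R_n(\mu)\gtrsim Kb=Ka^2w\land(K/n)$. This proves \eqref{assouad}.

\begin{proof}[Proof of Theorem \ref{learn}]
Let $N$ be the largest integer with $E_N(\mu,2)^2\ge N/n$. It exists because $E_N\le E_1=1$. Then $r_n(\mu)\le2(N+1)/n\le4N/n$, while $R_n(\mu)\gtrsim N/n$ by \eqref{assouad}.

For the upper bound, note that $N_n/n\le r_n(\mu)\le2$. So the first term in \eqref{oracle} is at most $Cr_n(\mu)(\log n)^C$. By Theorem \ref{general}(1) and $4^{-\lambda}\le1/n\le r_n(\mu)$, so is the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor learn}]
Take $N=\lceil n^{1/(2\sigma+1)}\rceil$ in \eqref{assouad} and pass to the supremum over $\mu\in\cM$. The upper bound follows from \eqref{oracle} and Corollary \ref{cor app}.
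\end{proof}

\end{document}
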